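# Large Time Asymptotics for the Mean-Field Ensemble Kalman Filter with Polynomial Drift

Claude

*Autonomous unpublished manuscript*

**Abstract:** Le Gland, Monbet and Tran proved that, at each fixed time, the ensemble Kalman filter (EnKF) converges to a mean-field limit as the ensemble size $N$ grows. Their theorem covers polynomial drifts, such as discretized Lorenz models. We ask what the limiting filter does in the long run for such drifts, and we find that it degenerates, even when the hidden state stays bounded.

In dimension one, take any polynomial drift of degree $d\ge2$, however small its nonlinear part. Then, for all but at most one value of the first observation, the limiting forecast variance at time $k$ is $\exp\{(\theta_k+o(1))\,d^k\log d\}$, where $\theta_k$ alternates between two values $\theta$ and $1-\theta$ in $(0,1)$. The gain tends to one, so the filter discards the model and returns the last observation. An ensemble of size $N$ follows this limit until time $\log_d\log N+O(1)$, and no longer. In any dimension and for any observation matrix, we prove doubly exponential growth along a subsequence, under an algebraic condition satisfied by the usual Runge–Kutta discretizations of the Lorenz 63 and Lorenz 96 models.

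**Key-words:** ensemble Kalman filter (EnKF), mean-field limit, polynomial drift, Lorenz models, filter divergence, propagation of chaos.

## 1 Introduction

The EnKF [7] replaces the forecast covariance matrix of the Kalman filter with the empirical covariance matrix of $N$ simulated states. Its large sample limit was identified by Mandel, Cobb and Beezley [15] for linear models, and by Le Gland, Monbet and Tran [14] for drifts that are globally Lipschitz (their Assumption A) or locally Lipschitz with polynomial growth (their Assumption B, introduced with the discretized Lorenz model in view). This limit is commonly regarded as the ideal EnKF, free of sampling error. Over a fixed time horizon, the convergence has been refined in [11], and the distance to the Bayesian filter has been estimated in [2, 3].

Large time results require more structure. For linear models, time-uniform estimates are given in [4, 5], and Hoffmann, Park and Stuart [9] show that the limiting filter contracts towards Gaussian distributions. They rely on the closed Riccati equation for the covariance matrix, and point out that no such simplification is apparent for nonlinear signals. Nonlinear results use a global Lipschitz condition [19], an energy inequality [18], or a projection of the elements onto a ball [17]. In the other direction, a finite ensemble can diverge under partial observations [8, 12], and deterministic variants of the EnKF can produce outliers [13]. To our knowledge, the large time behaviour of the limit constructed in [14] has not been determined for nonlinear polynomial drifts.

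### 1.1 EnKF and its large sample limit

Consider the system
$$X_k=f(X_{k-1})+W_k,\qquad Y_k=HX_k+V_k,$$
with state in $\mathbb R^m$ and independent white noises $W_k\sim\mathcal N(0,Q)$ and $V_k\sim\mathcal N(0,R)$. The matrix $R$ is invertible, whereas $Q$ may be singular or zero. Set $K(P)=PH^*(HPH^*+R)^{-1}$.

The EnKF starts from $N$ independent copies $X_0^{i,f}$ of $X_0$, simulates independent copies $W_k^i$, $V_k^i$ of the noises, and iterates
$$X_k^{i,a}=X_k^{i,f}+K(P_k^N)\,(Y_k-HX_k^{i,f}-V_k^i),\qquad X_{k+1}^{i,f}=f(X_k^{i,a})+W_{k+1}^i. \tag{1}$$
Here $P_k^N$ is the empirical covariance matrix of the forecast elements, normalized by $1/N$. The limiting EnKF is
$$\bar X_k^{i,a}=\bar X_k^{i,f}+K(\bar P_k)\,(Y_k-H\bar X_k^{i,f}-V_k^i),\qquad \bar X_{k+1}^{i,f}=f(\bar X_k^{i,a})+W_{k+1}^i, \tag{2}$$
where $\bar X_0^{i,f}=X_0^{i,f}$ and $\bar P_k$ is the covariance matrix of $\bar X_k^{i,f}$. Let $\bar\mu_k^a$ be the distribution of $\bar X_k^{i,a}$. If $f$ is polynomial and $X_0$ has moments of all orders, then all moments in (2) are finite, and $P_k^N\to\bar P_k$ almost surely for each $k$ [14, Proposition 2.3 and Theorem 5.1].

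### 1.2 The limiting EnKF as a competition between tails and gain

A polynomial drift amplifies rare Gaussian fluctuations at a doubly exponential rate. Hutzenthaler, Jentzen and Kloeden [10] used this mechanism to prove that the moments of the explicit Euler scheme diverge, and its effect on interacting particles is described in [6].

In (2), however, there is a strong negative feedback. If $m=1$ and $H=1$, the analysis step multiplies the forecast, tails included, by $R/(R+\bar P_k)$, and the analysis variance is always smaller than $R$. A large forecast variance thus destroys the tails that produced it. Does this feedback stabilize the filter, at least between occasional bursts? The answers obtained here are as follows.

- In dimension one it does not. The quantity $d^{-k}\log\bar P_k$ obeys an asymptotically closed recursion, and converges to a cycle of period two whose values are positive and add up to $\log d$. As a result, $\bar\mu_k^a$ merges with $\mathcal N(Y_k,R)$, which depends neither on the drift nor on past observations (Theorem 4.4).
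- The finite ensemble takes part in this divergence. In dimension one it stays close to its limit up to time $\log_d\log N+O(1)$, and this time is sharp (Theorem 5.3). If $Q>0$ and the observations are bounded, the long run geometric mean of the weight given to the forecast tends to zero as $N$ grows (Theorem 5.4).
- In any dimension and for any $H$, the norm $\|\bar P_k\|$ is doubly exponentially large infinitely often, for a class of drifts that contains discretized Lorenz models with any step size (Theorem 3.3).

Section 2 gives the assumptions and an upper bound. Section 3 proves the lower bound in arbitrary dimension. Sections 4 and 5 treat dimension one, for the limit and for finite ensembles respectively. Section 6 discusses the scope of the results.

As in [14], the observations are fixed, and probabilities refer to the simulated variables. We drop the index $i$ in (2) when a single element is considered, so that $W_k$ and $V_k$ then denote simulated noises. We write $\|\cdot\|_p$ for the $\mathbb L^p$ norm and $\|\cdot\|$ for the operator norm. Positive constants $c$, $C$ may change from line to line. They may depend on the model and on the observation sequence, but not on time, on $N$, or on the order of a moment.

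## 2 Assumptions, and a priori estimates

Write $K_k=K(\bar P_k)$ and $A_k=I-K_kH$. Direct multiplication shows that $A_k$ is invertible, with
$$A_k^{-1}=I+\bar P_kH^*R^{-1}H\qquad\text{and}\qquad A_k^{-1}K_k=\bar P_kH^*R^{-1}. \tag{3}$$

### 2.1 Assumptions on the data and on the drift

The following two assumptions are in force throughout.

**Assumption C** The observations satisfy $|Y_k|\le C(1+k)$. The initial condition is $X_0=Z_0+G_0$, where $Z_0$ is bounded and $G_0\sim\mathcal N(0,\Sigma_0)$ is independent of $Z_0$. Either $\Sigma_0$ is invertible, or $\bar P_0$ is invertible and $H$ is injective.

The growth condition holds almost surely whenever the observed trajectory is bounded. The main case is a deterministic model with a bounded trajectory, filtered with $Q=0$, or with $Q\neq0$ used as additive inflation. The condition on $X_0$ allows Gaussian priors, the mixtures of [14, Example 2.2] and, for injective $H$, compactly supported priors. It implies that
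$$\bar X_0^a=Z+G,\qquad Z=A_0Z_0+K_0Y_0,\qquad G=A_0G_0-K_0V_0, \tag{4}$$
where $Z$ is bounded and $G$ is an independent centred Gaussian vector with invertible covariance matrix.

**Assumption D** The components of $f$ are polynomials of degrees $d_1,\dots,d_m$, and the numbers $d=\min d_j$ and $d_+=\max d_j$ satisfy $d\ge2$ and $d_+<d^2$. If $g_j$ is the homogeneous part of degree $d_j$ of the $j$-th component, then the Jacobian determinant of $g=(g_1,\dots,g_m)$ does not vanish identically.

By the Jacobian criterion, the last condition says that the leading forms $g_1,\dots,g_m$ are algebraically independent. Assumption D holds for every scalar polynomial of degree at least two, and for a generic polynomial map of any given degree $d\geq2$.

For the examples, consider a differential equation $\dot x=F(x)$ and an explicit scheme
$$v_0=x,\qquad v_{l+1}=x+\sum_{j\le l}\alpha_{lj}F(v_j)\quad\text{with }\alpha_{ll}\ne0,\qquad f=v_q .$$
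Any number of steps of the Euler, Heun, midpoint or classical fourth order Runge–Kutta method has this form, where $q$ is the total number of stages between two observations.

**Example 2.1 (Lorenz 96)** Let $F_j(x)=(x_{j+1}-x_{j-2})x_{j-1}-x_j+8$, with indices modulo $m\ge5$. The quadratic part $E$ of $F$ has components $x_j(x_{j+2}-x_{j-1})$. For the lexicographic order $x_1\succ\dots\succ x_m$, their leading monomials are
$$x_1x_3,\qquad x_{j-1}x_j\ \ (2\le j\le m-2),\qquad x_1x_{m-1},\qquad x_2x_m .$$
This list contains $x_1x_2$, $x_2x_3$ and $x_1x_3$, and each further monomial introduces one new variable. The exponent vectors are therefore linearly independent, so the components of $E$ are algebraically independent. The same then holds for each iterate of $E$.

By induction, the leading part of $v_l$ is a nonzero multiple of the $l$-th iterate of $E$. Hence Assumption D holds for every $q\ge1$, with $d=d_+=2^q$.

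**Example 2.2 (Lorenz 63)** Let $F(x,y,z)=(10(y-x),\,28x-y-xz,\,xy-\frac83z)$. With $\alpha=\alpha_{00}$, the leading forms of $v_1$ are $(1-10\alpha)x+10\alpha y$, $-\alpha xz$ and $\alpha xy$. Their Jacobian determinant is not identically zero.

Suppose that $v_l$ has degrees $(e,e',e')$ with $1\le e<e'$, and independent leading forms $(g_1,g_2,g_3)$. Then $v_{l+1}$ has degrees $(e',e+e',e+e')$ and leading forms $\alpha_{ll}(10g_2,-g_1g_3,g_1g_2)$. These generate the same field as $g_1,g_2,g_3$, so they are independent. Hence Assumption D holds for every $q\ge2$, with $(d,d_+)=(2,3),(3,5),(5,8),\dots$

### 2.2 A priori estimates (upper bound)

**Proposition 2.3** *If $H$ is injective, then $\log(1+\|\bar P_n\|)\le C\,n\,d_+^n$ for all $n\ge1$.*

Proof. The matrix $S=H^*R^{-1}H$ is invertible, and (3) gives
$$A_k=S^{-1/2}(I+S^{1/2}\bar P_kS^{1/2})^{-1}S^{1/2},\qquad K_k=(I-A_k)S^{-1}H^*R^{-1}. \tag{5}$$
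Both sequences are bounded, so that for $k\geq1$ and $p\ge2$
$$1+\|\bar X_k^a\|_p\le C\,(1+\|\bar X_{k-1}^a\|_{pd_+})^{d_+}+C(k+\sqrt p).$$
For $0\le k<n$, let $t_k=\log(1+\|\bar X_k^a\|_{2d_+^{n-k}})$. Then $t_0\le Cn$ by (4), and $t_k\le d_+t_{k-1}+Cn$. Thus $t_{n-1}\le Cnd_+^n$. Finally $\|\bar P_n\|\le\|\bar X_n^f\|_2^2\le C\exp(2d_+t_{n-1})$. □

## 3 Divergence of the limiting covariance matrix

In several dimensions, the leading part of $f$ may vanish on a large cone, as it does for both Lorenz models, and the unknown matrices $A_k$ may send a large state into this cone. We therefore follow the images of a whole complex ball rather than a single trajectory. For a polynomial $\phi$ on $\mathbb C^m$, put
$$[\phi]_r=\sup\{|\phi(z)|:z\in\mathbb C^m,\ |z|\le r\}.$$

### 3.1 Two estimates for polynomials

The first estimate uses the classical device of analytic discs.

**Lemma 3.1** *There exist $c_0>0$ and $r_0\ge1$ such that $[\phi\circ f]_r\ge[\phi]_{c_0r^d}$ for every $r\ge r_0$ and every polynomial $\phi$, whatever its degree.*

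Proof. Choose $z_0$ with $|z_0|<1$ at which $g'(z_0)$ is invertible. For $\zeta\in\mathbb C\setminus\{0\}$, let
$$\Lambda_\zeta=\mathrm{diag}(\zeta^{d_1},\dots,\zeta^{d_m}),\qquad f_\zeta(z)=\Lambda_\zeta^{-1}f(\zeta z).$$
As $|\zeta|\to\infty$, $f_\zeta$ and its derivative converge to $g$ and $g'$ uniformly on the unit ball. Hence there exist $c_0>0$, $r_0\ge1$ and a closed ball around $z_0$, contained in the unit ball, such that
$$z\longmapsto z-g'(z_0)^{-1}\,(f_\zeta(z)-g(z_0)-w)$$
is a contraction of this ball into itself whenever $|\zeta|\ge r_0$ and $|w|\le c_0$. Its fixed point satisfies $f(\zeta z)=g(\zeta z_0)+\Lambda_\zeta w$.

Let $|\zeta|=r\ge r_0$. Since $\|\Lambda_\zeta^{-1}\|=r^{-d}$, every point $g(\zeta z_0)+w'$ with $|w'|\le c_0r^d$ belongs to the image under $f$ of the centred ball of radius $r$. For each such $w'$, the polynomial $\zeta\mapsto\phi(g(\zeta z_0)+w')$ is thus bounded by $[\phi\circ f]_r$ on the circle $|\zeta|=r$. Its value at $\zeta=0$ is $\phi(w')$, and the maximum principle gives the result. □

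The second estimate follows from a standard bound on Hermite polynomials.

**Lemma 3.2** *Let $G$ be as in (4). If $\phi$ has degree at most $\nu$, with $\nu\ge1$, then $[\phi]_r\le e^{Cr\sqrt\nu}\,\|\phi(G)\|_2$ for all $r\ge1$, where $C$ depends only on the distribution of $G$.*

Proof. After a linear change of variables, $G$ is standard. The orthonormal Hermite polynomials satisfy $h_j'=\sqrt j\,h_{j-1}$ and $|h_j(0)|\le1$, so Taylor's formula gives $|h_j(z)|\le e^{\sqrt j|z|}$. A tensor product of these polynomials with total degree at most $\nu$ is therefore bounded by $e^{\sqrt\nu|z|}$. There are at most $(\nu+1)^m$ such products. Expanding $\phi$ in this basis and using the Cauchy–Schwarz inequality gives
$$|\phi(z)|\le(\nu+1)^{m/2}\,e^{\sqrt\nu|z|}\,\|\phi(G)\|_2,$$
and $(\nu+1)^{m/2}\le e^{m\sqrt\nu}$. □

### 3.2 Doubly exponential lower bound

**Theorem 3.3** *For any $H$, $Q$ and $R$, there exists $C$ such that*
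$$\sum_{k=1}^n\frac{\log(1+\|\bar P_k\|)}{d^k}\ \ge\ n\log\frac{d}{\sqrt{d_+}}-C\qquad\text{for all }n\ge1 .$$
*In particular,*
$$\limsup_{k\to\infty}\ d^{-k}\log\|\bar P_k\|\ \ge\ \log\frac{d}{\sqrt{d_+}}>0 .$$

Proof. Let $\pi_k=1+\|\bar P_k\|$. By (3), for $k\ge1$ we have $\bar X_k^a=T_k(f(\bar X_{k-1}^a))$, where
$$T_k(x)=A_k(x+b_k),\qquad b_k=W_k+\bar P_kH^*R^{-1}(Y_k-V_k).$$
For $C$ large, the event $\Omega_0=\{|W_k|+|V_k|\le Ck\text{ for all }k\ge1\}$ has probability at least $1/2$. On this event,
$$\|A_k^{-1}\|+|b_k|\le L_k:=C_1k\,\pi_k,$$
where we may take $C_1\ge\max(1,c_0r_0^d)$. Consequently $[\phi\circ T_k]_{L_k\rho}\ge[\phi]_\rho$ for all $\rho\ge1$ and all polynomials $\phi$.

Fix $n$ and define deterministic radii backwards by
$$\rho_n=\exp(d^n),\qquad c_0\,\rho_{k-1}^d=L_k\,\rho_k\quad(1\le k\le n).$$
Then $\rho_0,\dots,\rho_{n-1}\ge r_0$, and
$$\log\rho_0=1+\sum_{k=1}^nd^{-k}\log(L_k/c_0)\le C+\sum_{k=1}^nd^{-k}\log\pi_k. \tag{6}$$
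On $\Omega_0$, Lemma 3.1 gives $[\phi\circ T_k\circ f]_{\rho_{k-1}}\ge[\phi]_{\rho_k}$.

Now condition on $Z$ and on the noises at times $k\ge1$, all of which are independent of $G$. The first coordinate of $\bar X_n^f-\mathbb E\bar X_n^f$ equals $\Phi(Z+G)$, where
$$\Phi=\chi\circ f\circ(T_{n-1}\circ f)\circ\dots\circ(T_1\circ f)$$
and $\chi(x)$ is $x_1$ plus a constant. The polynomial $\Phi$ has degree at most $d_+^n$, and on $\Omega_0$
$$[\Phi]_{\rho_0}\ge[\chi\circ f]_{\rho_{n-1}}\ge[\chi]_{L_n\rho_n}\ge\pi_n\,\rho_n .$$
Apply Lemma 3.2 to $\Phi(Z+\cdot)$ with radius $\rho_0+|Z|\le C\rho_0$, square, and integrate over $\Omega_0$. This yields
$$\pi_n\ge\mathbb E|\Phi(Z+G)|^2\ge\tfrac12\,\pi_n^2\,\rho_n^2\,\exp(-C\rho_0\,d_+^{n/2}).$$
Since $\pi_n\ge1$ and $\log\rho_n=d^n$, it follows that $\rho_0\ge c\,(d/\sqrt{d_+})^n$. Comparison with (6) completes the proof. □

Since $P_k^N\to\bar P_k$ for each $k$, the matrices $P_k^N$ cannot be bounded in probability uniformly in $k$ and $N$. If $H$ is injective, then (5) shows that the forecast weight $A_k$ has an eigenvalue smaller than $\exp(-cd^k)$ infinitely often. If moreover $d_+=d$, as for Lorenz 96, then Proposition 2.3 identifies the rate:
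$$\limsup_{k\to\infty}\frac1k\log\log(e+\|\bar P_k\|)=\log d .$$

## 4 Exact asymptotics in dimension one

In Sections 4 and 5, $m=1$ and $H=1$. Any $H\ne0$ reduces to this case by rescaling the observations. Write $f(x)=c_dx^d+c_{d-1}x^{d-1}+\cdots$ and $x_*=-c_{d-1}/(dc_d)$. Both sections use one further assumption.

**Assumption E** If $X_0$ is Gaussian, then $\mathbb E\bar X_0^a\ne x_*$.

This excludes one value of $Y_0$ for a Gaussian prior, and nothing otherwise.

Equations (1) and (2) are equivariant under affine changes of the variable, which leave the gains unchanged and multiply the variances by a constant. We may therefore assume that $x_*=0$ and $|c_d|=1$, so that
$$|f(x)-c_dx^d|\le C(1+|x|^{d-2}). \tag{7}$$
In (4), let $\sigma^2>0$ be the variance of $G$ and let $\beta=\operatorname{ess\,sup}|Z|$. Assumption E ensures that $\beta>0$. Introduce
$$a_k=1-K_k=\frac R{R+\bar P_k},\qquad u_k=d^{-k}\log\frac1{a_k}\ge0,\qquad U_n=\sum_{k=1}^nu_k,\qquad\lambda=\tfrac12\log d .$$

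### 4.1 Control of the moments

Let $\xi$ be a standard Gaussian variable, independent of everything else.

**Lemma 4.1** *As $p\to\infty$,*
$$\log\|\bar X_0^a\|_p=\frac12\log\frac{\sigma^2p}e+\frac{\beta+o(1)}{\sigma\sqrt p}.$$

Proof. By scaling, take $\sigma=1$. For $|z|\le\beta$,
$$\mathbb E|z+\xi|^p=\sqrt{2/\pi}\;e^{-z^2/2}\int_0^\infty t^pe^{-t^2/2}\cosh(zt)\,dt .$$
With $t=\sqrt p+v$,
$$t^pe^{-t^2/2}=(p/e)^{p/2}\exp\{p\log(1+v/\sqrt p)-v\sqrt p-v^2/2\}.$$
The expression in braces is at most $-v^2/2$, and it is at least $-v^2$ when $v\ge0$. So the ratio of $\mathbb E|z+\xi|^p$ to $(p/e)^{p/2}e^{|z|\sqrt p}$ lies between two positive constants, uniformly in $|z|\le\beta$ and $p\ge1$. It remains to integrate with respect to the distribution of $Z$, and to use $\log\mathbb Ee^{|Z|\sqrt p}=(\beta+o(1))\sqrt p$. □

**Lemma 4.2** *Let $k\ge1$, $p\ge2$ and $x=\|\bar X_{k-1}^a\|_{pd}$. There exists $v\ge0$ such that*
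$$v^2\le\|\bar X_k^a\|_p^2\le v^2+Cp\qquad\text{and}\qquad|v-a_kx^d|\le Ca_kx^{d-2}+Ck. \tag{8}$$
*In particular,*
$$\tfrac12a_kx^d-Ck\le\|\bar X_k^a\|_p\le2a_kx^d+C(k+\sqrt p). \tag{9}$$
*With the same definition of $x$, for every $p\ge1$,*
$$\tfrac12x^d-C\sqrt p\le\|\bar X_k^f\|_p\le2x^d+C\sqrt p. \tag{10}$$

Proof. The variable $\bar X_k^a$ is the sum of $\Gamma=a_kf(\bar X_{k-1}^a)+(1-a_k)Y_k$ and an independent centred Gaussian variable of variance at most $Q+R$. Take $v=\|\Gamma\|_p$. The second part of (8) follows from (7) and the Minkowski inequality, and $v\le\|\bar X_k^a\|_p$ by the Jensen inequality.

The heat equation and the Hölder inequality give
$$\frac{\partial}{\partial t}\mathbb E|\Gamma+\sqrt t\,\xi|^p=\frac{p(p-1)}2\,\mathbb E|\Gamma+\sqrt t\,\xi|^{p-2}\le\frac{p(p-1)}2\,\|\Gamma+\sqrt t\,\xi\|_p^{p-2}.$$
Hence $\|\Gamma+\sqrt t\,\xi\|_p^2\le v^2+(p-1)t$, which completes (8). Estimate (9) follows since $Cx^{d-2}\le x^d/2+C'$. Estimate (10) follows in the same way from (7) and the Minkowski inequality. □

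### 4.2 A closed recursion for the gain

Define
$$\psi_n=\log\|\bar X_0^a\|_{2d^n}\qquad\text{and}\qquad s_n=\psi_n-U_{n-1}.$$
Thus $s_n$ compares the initial tail with the contraction applied by all later analysis steps. The next result shows that this single number determines the normalized logarithm of the variance, up to a small error.

**Proposition 4.3** *Let $J_n$ be integers such that $n^{1/3}\le J_n\le n-1$ and $U_{J_n}\le\frac34n\lambda$ for all large $n$. Then*
$$u_n=2s_n^++O(n\,d^{-J_n}).$$
*If in addition $\liminf s_n>0$, then $\bar P_n\ge\frac34\|\bar X_n^f\|_2^2$ for all large $n$.*

Proof. Let $n$ be large, $J=J_n$ and $q\in\{1,2\}$. For $0\le k<n$, set $p_k=qd^{n-k}$ and $x_k=\|\bar X_k^a\|_{p_k}$. Put $\psi=\log x_0$. By Lemma 4.1, $\psi\ge n\lambda-C$.

*Times $k\le J$.* We have
$$d^k(\psi-U_k-1)\ge n\log d-C\qquad\text{for }1\le k\le J. \tag{11}$$
Indeed, for $k\le2$ the bracket is at least $n\lambda-C\geq0$ and $d^k\ge2$. For $k\ge3$ it is at least $n\lambda/4-C\geq0$ and $d^k\ge8$.

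Let $e_k=d^{-k}\log x_k-(\psi-U_k)$, so that $e_0=0$. Suppose that $|e_{k-1}|\le1$ for some $1\le k\le J$. Then (11) gives $a_kx_{k-1}^d\ge cd^n$. Also $x_{k-1}^2\ge cd^n$, by the lower bound on $\psi$ if $k=1$ and by (11) otherwise. Since $p_k\le2d^n$, estimate (8) yields
$$x_k=a_kx_{k-1}^d\,(1+O(nd^{-n})),$$
uniformly in $k$. This means that $|e_k-e_{k-1}|\le Cnd^{-n-k}$. By induction, $|e_k|\le Cnd^{-n}\le1$ for all $k\le J$.

*Times $k>J$.* Let $w_k=d^{-k}\log^+x_k$. Since $k+\sqrt{p_k}\le Cd^n$, estimate (9) gives $\log^+x_k=\log^+(a_kx_{k-1}^d)+O(n)$, that is
$$w_k=(w_{k-1}-u_k)^++O(nd^{-k}).$$
The maps $t\mapsto(t-u)^+$ are 1-Lipschitz, and $(t^+-u)^+=(t-u)^+$ for $u\ge0$. Iterating from $k=J$ and using (10), we get
$$d^{-n}\log^+\|\bar X_n^f\|_q=w_{n-1}+O(d^{-n})=(\psi-U_{n-1})^++O(nd^{-J}).$$

*From moments to the variance.* For $q=2$ we have $\psi=\psi_n$. For $q=1$, Lemma 4.1 gives $\psi=\psi_n-\frac12\log2+o(1)\le\psi_n-\frac13$. Thus, with $\varepsilon=Cnd^{-J}\geq d^{-n}$,
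$$\bigl|d^{-n}\log^+\|\bar X_n^f\|_2-s_n^+\bigr|\le\varepsilon,\qquad d^{-n}\log^+\|\bar X_n^f\|_1\le(s_n-\tfrac13)^++\varepsilon,$$
and $\varepsilon\le1/9$ for large $n$.

Since $\bar P_n\le\|\bar X_n^f\|_2^2$, we obtain $u_n\le2s_n^++O(\varepsilon)$. The reverse inequality is trivial if $s_n\le3\varepsilon$. If $s_n>3\varepsilon$, then
$$\log^+\|\bar X_n^f\|_2-\log^+\|\bar X_n^f\|_1\ge d^n\varepsilon\ge1 .$$
In that case $\bar P_n\ge\|\bar X_n^f\|_2^2-\|\bar X_n^f\|_1^2\ge\frac34\|\bar X_n^f\|_2^2$, which gives both the reverse inequality and the last assertion. □

### 4.3 Period two law, and loss of the model

**Theorem 4.4** *There exists $\theta\in(0,1)$ such that*
$$\log\bar P_k=\theta_k\,d^k\log d+O(d^{k/2}),\qquad\text{where}\quad\theta_k=\begin{cases}\theta&k\text{ even},\\1-\theta&k\text{ odd}.\end{cases}$$
*Moreover, for all large $k$, the quadratic Wasserstein distance satisfies*
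$$\mathcal W_2\bigl(\bar\mu_k^a,\ \mathcal N(Y_k,R)\bigr)\le C\,\bar P_k^{-1/2}\le\exp(-c\,d^k).$$

Proof. By definition $s_{n+1}=s_n+\psi_{n+1}-\psi_n-u_n$. Since $s-2s^+=-|s|$, this reads
$$s_{n+1}=\lambda_n-|s_n|,\qquad\text{where}\quad\lambda_n=\psi_{n+1}-\psi_n-(u_n-2s_n^+). \tag{12}$$
By Lemma 4.1,
$$\psi_{n+1}-\psi_n=\lambda-(b+o(1))\,d^{-n/2},\qquad b=\frac{\beta\,(1-d^{-1/2})}{\sigma\sqrt2}>0 .$$

We apply Proposition 4.3 twice. Proposition 2.3 gives $U_n=O(n^2)$, so the choice $J_n=\lceil n^{1/3}\rceil$ is allowed, and shows that $\lambda_n\to\lambda$. For large $n$, (12) then gives $|s_{n+1}|\le\max(\lambda_n,|s_n|)$. Hence $(s_n)$ is bounded, that is
$$U_n=n\lambda+O(1). \tag{13}$$
The choice $J_n=\lceil2n/3\rceil$ is now allowed, and gives $u_n-2s_n^+=o(d^{-n/2})$. Therefore
$$\lambda_n=\lambda-(b+o(1))\,d^{-n/2}.$$
From some index on, $(\lambda_n)$ is thus *strictly increasing* and larger than $\lambda/2$. We consider only such indices.

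As long as $|s_n|>\lambda_n$, we have $|s_{n+1}|\le|s_n|-\lambda/2$. So $|s_{n_0}|\le\lambda_{n_0}$ for some $n_0$. By (12) and monotonicity, $0\le s_n\le\lambda_{n-1}<\lambda_n$ for all $n>n_0$. For these $n$,
$$s_n+s_{n+1}=\lambda_n\qquad\text{and}\qquad 0<s_{n+2}-s_n=\lambda_{n+1}-\lambda_n=O(d^{-n/2}).$$
The even and odd subsequences of $(s_n)$ are eventually nonnegative and strictly increasing, and they are bounded. Their limits are therefore positive, and add up to $\lambda$. Writing these limits as $\theta\lambda$ and $(1-\theta)\lambda$, we get
$$u_n=2s_n+o(d^{-n/2})=\theta_n\log d+O(d^{-n/2}),$$
which proves the first assertion.

For the second, $Y_k-V_k$ has distribution $\mathcal N(Y_k,R)$, and
$$\bar X_k^a-(Y_k-V_k)=a_k(\bar X_k^f-Y_k+V_k).$$
By the last assertion of Proposition 4.3, the $\mathbb L^2$ norm of the right side is at most $(R/\bar P_k)(2\bar P_k^{1/2}+Ck)\le C\bar P_k^{-1/2}$ for large $k$. □

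By (13), the lower bound of Theorem 3.3 is exact in dimension one, up to the additive constant.

**Example 4.5** Let $f(x)=x/2+\epsilon x^2$ with $|\epsilon|\le1/8$, let $Q=0$, and let $X_0$ be uniform on $[-1,1]$. Let the observations be generated by this same model. Then $|X_k|\le(5/8)^k$, so the Bayesian filter converges to the Dirac mass at zero.

For $\epsilon=0$ the limiting EnKF does the same, since $\bar P_k\le4^{-k}\bar P_0$. For every $\epsilon\ne0$ it merges with $\mathcal N(Y_k,R)$ instead, and the time average of the squared error of its mean tends almost surely to $R$. Theorem 4.4 applies equally to the logistic map $f(x)=4x(1-x)$ with $X_0$ uniform on $[0,1]$.

## 5 Behaviour of a finite ensemble

We keep the setting of Section 4. *With high probability* means outside an event whose probability tends to zero as $N\to\infty$, uniformly in any free time index.

### 5.1 A priori estimates

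**Lemma 5.1** *For all $k\ge0$ and $p\ge2$, $\ \|\bar X_k^f\|_p+\|\bar X_k^a\|_p\le(Cp)^{d^k/2}$.*

Proof (by induction). Initially $\|\bar X_0^a\|_p\le M_0\sqrt p$ with $M_0\geq1$, and likewise for $\bar X_0^f$. Suppose that $\|\bar X_{k-1}^a\|_p\le(M_{k-1}\sqrt p)^{d^{k-1}}$ for all $p\geq2$. Then (9) gives
$$\|\bar X_k^a\|_p\le2\,(e^{\lambda-u_k}M_{k-1}\sqrt p)^{d^k}+C(k+\sqrt p).$$
The same bound therefore holds at time $k$, with
$$\log M_k=(\log M_{k-1}+\lambda-u_k)^++d^{-k}\log(Ck).$$
By (13), the sums of $\lambda-u_k$ over intervals of integers are uniformly bounded, so $(M_k)$ is bounded. The forecast bound follows from (10). □

In contrast with the limit, a finite ensemble with some spread cannot be large at the next step.

**Lemma 5.2** *For every $\kappa>0$ there exists $C$ such that, for any $k$ with $|Y_{k+1}|\le N$, the implication*
$$P_k^N\ge\kappa\quad\Longrightarrow\quad\max_i|X_{k+1}^{i,a}|\le CN^{d/2}$$
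*holds with high probability.*

Proof. For $x\in\mathbb R^N$, let $\mathrm{sd}(x)^2=\frac1{2N^2}\sum_{i,j}(x_i-x_j)^2$ be the empirical variance. Then $\mathrm{sd}$ is a seminorm, and each $x_i$ lies within $\sqrt N\,\mathrm{sd}(x)$ of the empirical mean.

With high probability, the empirical second moments of $(V_k^i)$, $(V_{k+1}^i)$ and $(W_{k+1}^i)$ are bounded by a constant. Since $(1-K(P))\sqrt P\le\sqrt R/2$, the analysis ensembles at times $k$ and $k+1$ then have $\mathrm{sd}\le C_1$.

Anderson's inequality [1] states that the probability that a centred Gaussian vector belongs to a symmetric convex set does not increase when the vector is translated. Apply it conditionally on the forecast ensemble at time $k$. It shows that, with high probability, $P_k^N\ge\kappa$ implies that the analysis ensemble at time $k$ has $\mathrm{sd}\ge K(\kappa)\sqrt R/2$.

Let $\mu$ be the mean of this analysis ensemble, and $\mu'$ the mean of the next forecast ensemble. If $|\mu|\le2C_1\sqrt N$, then $|\mu'|\le CN^{d/2}$. Otherwise all the $X_k^{i,a}$ lie between $\mu/2$ and $3\mu/2$, where $|f'|\ge c|\mu|^{d-1}$ for large $N$. Then $P_{k+1}^N\ge c|\mu|^{2d-2}$ and $|\mu'|\le C|\mu|^d$, so that $(1-K(P_{k+1}^N))\,|\mu'|\le C$.

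In both cases the analysis ensemble at time $k+1$ has mean $O(N^{d/2})$, and its elements lie within $C_1\sqrt N$ of this mean. □

### 5.2 Duration of contiguity

Define
$$\Delta_k^f=\max_i|X_k^{i,f}-\bar X_k^{i,f}|,\qquad\Delta_k^a=\max_i|X_k^{i,a}-\bar X_k^{i,a}|,$$
and let
$$\tau_N=\inf\{k:|P_k^N-\bar P_k|>\bar P_k/2\}$$
be the time at which the ensemble variance separates from its limit.

**Theorem 5.3** *For every $0<\gamma<1/2$ there exists $C$ such that, with high probability,*
$$\max\bigl(\Delta_k^f,\ \Delta_k^a,\ |P_k^N-\bar P_k|\bigr)\le N^{-\gamma}\qquad\text{for all }k\le\log_d\log N-C. \tag{14}$$
*Moreover, there exists $C$ such that*
$$\mathbb P\bigl[\,|\tau_N-\log_d\log N|\le C\,\bigr]\longrightarrow1\qquad\text{as }N\to\infty .$$

Proof. For (14) we use the coupling of [14], and keep track of the dependence on time. Let $\delta=(1/2-\gamma)/3$ and $\eta=N^{\delta-1/2}$. Let $n$ be the largest integer with $d^n\le\epsilon\log N$, and set $p_k=2^{n-k}p$. The constants $p\ge2$ and $\epsilon>0$ are chosen below.

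By Lemma 5.1, the variable
$$\Xi_k^i=1+|\bar X_k^{i,f}|+|\bar X_k^{i,a}|+|Y_k|+|V_k^i|$$
has $\mathbb L^{p_k}$ norm at most $(C_1p_k)^{d^k}$. Put $B_k=N^{2/p_k}(C_1p_k)^{d^k}$. The Markov inequality gives $\mathbb P[\Xi_k^i>B_k]\le N^{-2}$.

Let $\bar P_k^N$ be the empirical variance of the i.i.d. variables $\bar X_k^{i,f}$. For $k\le n$,
$$\|\bar P_k^N-\bar P_k\|_2\le CN^{-1/2}\|\bar X_k^f\|_4^2\le N^{C\epsilon-1/2}.$$
If $C\epsilon\le\delta/2$, then outside an event of probability at most $(n+1)(N^{-1}+N^{-\delta})$ we have $\max_i\Xi_k^i\le B_k$ and $|\bar P_k^N-\bar P_k|\le\eta$ for all $k\le n$. We work outside this event.

Expanding the squares, as in [14, Lemma 3.2], gives
$$|P_k^N-\bar P_k|\le2(\Delta_k^f)^2+4B_k\Delta_k^f+\eta .$$
Since $0\le K\le1$ and $K$ is Lipschitz with constant $1/R$, the difference of (1) and (2) gives
$$\Delta_k^a\le\Delta_k^f+\frac{B_k}R\,|P_k^N-\bar P_k|,\qquad\Delta_{k+1}^f\le C\,(B_k+\Delta_k^a)^{d-1}\Delta_k^a .$$
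Hence there exists $C_2\geq1$ such that $|P_k^N-\bar P_k|$, $\Delta_k^a$ and $\Delta_{k+1}^f+\eta$ are all at most $C_2B_k^{d+1}(\Delta_k^f+\eta)$, provided this quantity is at most one. As $\Delta_0^f=0$, all errors up to time $n$ are at most $\Pi\eta$, where $\Pi=\prod_{k=0}^nC_2B_k^{d+1}$, provided $\Pi\eta\le1$.

Since $\sum_k2/p_k\le4/p$ and $\sum_kd^k(n-k+1)\le Cd^n$,
$$\log\Pi\le\frac{4(d+1)}p\log N+C(p)\,d^n,$$
where $C(p)$ depends on $p$. Choosing $p$ large and then $\epsilon$ small gives $\Pi\le N^{2\delta}$. Thus $\Pi\eta\le N^{-\gamma}$, which proves (14).

If $\bar P_k>0$, then $\bar X_k^a$ has a density, so $\bar P_{k+1}>0$. Together with Theorem 4.4, this gives $\inf_k\bar P_k>0$. The lower bound on $\tau_N$ therefore follows from (14).

For the upper bound, now let $n=\lceil\log_d\log N+C\rceil$. By Theorem 4.4, we can choose $C$ so that $\bar P_n\ge N^{d^2+1}$ for large $N$. On the event $\{\tau_N>n\}$ we have $P_{n-2}^N\ge1$ and $P_n^N\ge\frac12N^{d^2+1}$. By Lemma 5.2, with high probability the first inequality implies $\max_i|X_{n-1}^{i,a}|\le C'N^{d/2}$, and hence $P_n^N\le C''N^{d^2}$. This contradicts the second inequality for large $N$, so $\mathbb P[\tau_N>n]\to0$. □

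In particular, at the last time covered by (14), the actual EnKF satisfies $P_k^N\ge N^c$ with high probability. After about $\log_d\log N$ assimilation cycles, the weight it gives to its forecast is at most $RN^{-c}$.

### 5.3 Long run weight of the forecast

The effect persists on average when time goes to infinity first.

**Theorem 5.4** *If $Q>0$ and the observations are bounded, then as $N\to\infty$*
$$\liminf_{n\to\infty}\ \frac1n\sum_{k=1}^n\mathbb E\log\frac1{1-K(P_k^N)}\ \ge\ \Bigl(\frac{d-1}2-o(1)\Bigr)\log\log N .$$

Proof. Let $\ell_k=\log(1+P_k^N/R)$, which is the logarithm in the statement, and let $L=\lceil\log_d\log N\rceil$. By Anderson's inequality, for each $k\ge1$ we have $P_k^N\ge Q/2$ with high probability.

Given a forecast ensemble with $P_k^N\ge Q/2$, the analysis elements are independent Gaussian variables with variance at least $K(Q/2)^2R$. Together with Lemma 5.2, this shows that for each $k\ge1$, with high probability,
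$$\max_i|X_k^{i,a}|\ge c\sqrt{\log N}\qquad\text{and}\qquad\max_i|X_{k+L}^{i,a}|\le CN^{d/2}. \tag{15}$$

Let $i$ be the first index at which the maximum at time $k$ is attained. For $j>k$, equation (1) gives
$$f(X_{j-1}^{i,a})=e^{\ell_j}\bigl(X_j^{i,a}-K(P_j^N)(Y_j-V_j^i)\bigr)-W_j^i .$$
Since $(1+|x|)^d\le C(1+|f(x)|)$, it follows that
$$d\log(1+|X_{j-1}^{i,a}|)\le\ell_j+\omega_j+\log(1+|X_j^{i,a}|),$$
where $\omega_j=\log\bigl(C(1+|V_j^i|+|W_j^i|)\bigr)\ge0$. The index $i$ is determined at time $k$, so $\mathbb E\omega_j\le C$.

Iterating $L$ times and using $d^{-L}\log N\le1$, we find that (15) implies
$$\sum_{l=1}^Ld^{-l}(\ell_{k+l}+\omega_{k+l})\ge\tfrac12\log\log N-C .$$
The left side is always nonnegative. Taking expectations therefore gives
$$\sum_{l=1}^Ld^{-l}\,\mathbb E\ell_{k+l}\ge(\tfrac12-o(1))\log\log N,$$
uniformly in $k\ge1$. Sum over $1\le k\le n-L$, use $\sum_{l\ge1}d^{-l}=1/(d-1)$, divide by $n$, and let $n\to\infty$. □

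## 6 Conclusion and perspectives

The two assumptions of [14] give the same convergence rate at fixed time, but very different limiting filters in the long run. If $f$ is globally Lipschitz with constant $L$ and $H$ is injective, then the analysis covariance matrix $A_k\bar P_k$ is at most $(H^*R^{-1}H)^{-1}$, so that
$$\operatorname{tr}\bar P_{k+1}\le L^2\operatorname{tr}(H^*R^{-1}H)^{-1}+\operatorname{tr}Q\qquad\text{for all }k .$$
For polynomial drifts, on the contrary,

- the limiting covariance matrix is unbounded in any dimension, under Assumptions C and D;
- in dimension one, the limiting filter ends up ignoring the model, and it describes the variance of an ensemble of size $N$ for only $\log_d\log N+O(1)$ steps.

The divergence comes from the values of $f$ far from the hidden trajectory. For injective $H$, projecting the elements onto a ball before applying $f$, as in [17], makes the drift globally Lipschitz and removes it. For the Lorenz models, the result concerns explicit discretizations and says nothing about the exact flow. The constants have not been estimated, and for a weak nonlinearity or a small step size the ensemble needed to see the effect may be extremely large.

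Several cases are not covered. In dimension $m>1$ we have proved growth of the largest eigenvalue along a subsequence, and we do not know when all eigenvalues tend to infinity. Lorenz 63 with a single Euler step between observations does not satisfy Assumption D. In dimension one, the proof that $0<\theta<1$ does not apply to the single value of $Y_0$ excluded by Assumption E. Finally, we do not claim that the order $\log\log N$ in Theorem 5.4 is sharp.
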